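# A sharp domination condition for iterative projection with multiple Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reconstruction problems ask for a vector in $\mathbb R^J$ that satisfies finitely many convex constraints. Byrne's block-iterative multidistance algorithm treats each constraint with its own Bregman distance and combines the results through one further Bregman function $h$. His convergence theorem requires that $D_h$ dominate the weighted sum of the other distances and that the nonzero weights stay away from zero.

We weaken both requirements, keeping his assumptions that the problem is consistent and that the iterates remain in the zones. For Bregman projections, and for other paracontractions that obey Bregman's inequality, it is enough that $\theta D_h$, for some $\theta<1$, dominate a smaller 'reduced distance', related to the Fitzpatrick function. If the functions are essentially smooth, or their common zone has polyhedral closure, the weights of each constraint need only have a divergent sum. The order of the blocks is arbitrary and all solutions may lie on the boundary.

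Apart from the borderline case $\theta=1$, the new condition cannot be weakened. Suppose that $J\geq2$, that $\nabla h$ is onto, and that the other functions are essentially smooth, with zones containing that of $h$. If the reduced distance exceeds $D_h$ at a single pair of points, then the algorithm cycles on some consistent system of linear inequalities. In the same setting we determine the distances for which Bregman's method can be over-relaxed. We also treat the multiplicative algebraic reconstruction technique (MART).

## 1. Introduction

In image reconstruction and related inverse problems, each measurement and each piece of prior knowledge often confines the unknown vector to a closed convex set. This leads to the 'convex feasibility problem' (CFP): find a point common to closed convex sets $C_1,\dots,C_I$ in $\mathbb R^J$. Projection methods work with one set, or one block of sets, at a time. For orthogonal projections the permissible steps are well understood. Any fixed relaxation parameter in $(0,2)$ may be used [19], and Aharoni and Censor [1] showed that the weights given to each set need only have a divergent sum.

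Bregman [6] replaced the Euclidean distance by a generalized one in his method of 'successive generalized projections' (SGP). Censor and Elfving [13] allowed each set its own distance $D_{f_i}$, in a simultaneous algorithm. Byrne [10] obtained sequential and block-iterative multidistance algorithms by introducing a function $h$ whose distance dominates the others. His most general result, theorem 8.1 of [10], covers Bregman paracontractions used in an arbitrary order.

In the Euclidean case that theorem permits no over-relaxation, and it always requires a lower bound on the nonzero weights. One might hope simply to replace $D_h$ by nearly $2D_h$ in the domination hypothesis. We shall see that this is false in general.

The correct change is on the other side of the inequality. We replace the weighted sum of the $D_{f_i}$ by a smaller *reduced distance*. Theorem 4.1 proves convergence under the resulting condition, with a margin, for operators that obey Bregman's inequality. Under a mild condition on the zones it also removes the lower bound on the weights, for all paracontractions. It contains theorem 8.1 of [10].

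Theorem 5.1 is a converse, valid in dimension at least two under conditions that make every step well defined. Together the two theorems give the exact threshold for the relaxation of a block of projections. The threshold lies between the bound given by domination and twice that bound.

In the next section we recall Byrne's theorem and related work. Section 3 introduces the reduced distance, and sections 4 and 5 contain the convergence theorem and its converse. We then apply these results to the SGP method and to the MART. Facts about Bregman functions are collected in the appendix.

## 2. Background

For a Bregman function $f$ with zone $S_f$, and for $u\in\overline S_f$ and $x,y\in S_f$, we have the three-point identity

$$D_f(u,x)-D_f(u,y)-D_f(y,x)=\langle\nabla f(y)-\nabla f(x),u-y\rangle. \tag{2.1}$$

The following class of operators is due to Censor and Reich [15].

**Definition 2.1.** *For $T:S_f\to S_f$, let $\hat F(T)$ be the set of points $w$ for which $x^n\to w$ and $Tx^n\to w$ for some sequence in $S_f$. The operator $T$ is a Bregman paracontraction with respect to $f$ if $\hat F(T)\neq\emptyset$ and*

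*(i) $D_f(c,Tx)\leq D_f(c,x)$ for all $c\in\hat F(T)$ and $x\in S_f$;*

*(ii) $D_f(Tx^n,x^n)\to0$ whenever $\{x^n\}$ is bounded and $D_f(c,x^n)-D_f(c,Tx^n)\to0$ for some $c\in\hat F(T)$.*

Throughout, $h,f_1,\dots,f_I$ are Bregman functions with zones $S_h,S_1,\dots,S_I$, whose intersection $S$ is nonempty. We write $D_i=D_{f_i}$. Each $T_i:S_i\to S_i$ is a Bregman paracontraction with respect to $f_i$, and $F_i=\hat F(T_i)$. We assume consistency:

$$F:=\overline S\cap F_1\cap\dots\cap F_I\neq\emptyset .$$

**Algorithm 2.1 (the multidistance block-iterative algorithm).** *Let $x^0\in S$ and let $\lambda_{ik}\geq0$ be given weights. For $k=0,1,\dots$ let*

$$\nabla h(x^{k+1})=\nabla h(x^k)+\sum_{i=1}^I\lambda_{ik}\,[\nabla f_i(T_ix^k)-\nabla f_i(x^k)]. \tag{2.2}$$

As in [10], we assume that the iterates exist and lie in $S$. This is automatic if $S=S_h$ and $\nabla h(S_h)=\mathbb R^J$. Byrne's result is the following.

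**Theorem 2.1 ([10, theorem 8.1]).** *Suppose that the weights at each step sum to one, that the nonzero weights are bounded away from zero, and that each index has a nonzero weight infinitely often. If $\sum_i\lambda_{ik}D_i\leq D_h$ for every $k$, then $\{x^k\}$ converges to a member of $F$.*

Later multidistance theorems, for Bregman–Legendre functions [11] and for multi-split problems [17], retain a dominating function. For a single distance, projections in arbitrary order are treated in [4], underrelaxed blocks in [14], and general Bregman monotone iterations in [5].

Longer steps are known for quadratic distances, as in the CQ algorithm [12]. Bauschke, Bolte and Teboulle [3] use a symmetry coefficient to lengthen the step when a fixed objective is being minimized. Closest to our condition is the substitute for cocoercivity used by Bùi and Combettes [7] in forward–backward splitting; for a block with one member, our condition is an inequality of that type for $\nabla f_i$. We know of no earlier converse for non-quadratic distances.

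## 3. A reduced distance for a block of projections

Projections decrease distances by more than definition 2.1 requires.

**Definition 3.1.** *A Bregman paracontraction $T$ with respect to $f$ is firm if*

$$\langle\nabla f(Tx)-\nabla f(x),c-Tx\rangle\geq0\qquad\text{for all }c\in\hat F(T),\ x\in S_f. \tag{3.1}$$

By (2.1), this is Bregman's inequality $D_f(c,x)-D_f(c,Tx)\geq D_f(Tx,x)$. Such operators are studied in [5]. They include the Bregman projections.

**Definition 3.2.** *Let $\lambda=(\lambda_1,\dots,\lambda_I)$ have non-negative entries and let $z,x\in S$. The reduced distance is*

$$R_\lambda(z,x)=\sup\ \sum_{i=1}^I\lambda_i\langle\nabla f_i(y_i)-\nabla f_i(x),z-c\rangle, \tag{3.2}$$

*where the supremum is over all $c\in\overline S$ and $y_i\in S_i$ such that*

$$\langle\nabla f_i(y_i)-\nabla f_i(x),c-y_i\rangle\geq0,\qquad i=1,\dots,I. \tag{3.3}$$

The reduced distance does not depend on the sets or operators. We have $R_{t\lambda}=tR_\lambda$ for $t>0$. An index of weight zero imposes no constraint, since we may take $y_i=x$.

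To calculate $R_\lambda$ we use

$$E_f(z,x)=\sup_{y\in S_f}\langle\nabla f(y)-\nabla f(x),z-y\rangle=D_f(z,x)-\inf_{y\in S_f}[D_f(z,y)+D_f(y,x)]. \tag{3.4}$$

This is the Fitzpatrick function [18] of $\nabla f$ at $(z,\nabla f(x))$, less $\langle z,\nabla f(x)\rangle$. It has been studied as a distance in [8, 9].

**Proposition 3.1.** *On $S\times S$ we have*

$$0\leq R_\lambda\leq\sum_i\lambda_iE_{f_i}\leq\sum_i\lambda_iD_i. \tag{3.5}$$

*If every $S_i$ equals $S$, then $R_\lambda=\sum_i\lambda_iE_{f_i}$ in each of the following cases:*

*(a) the $f_i$ with nonzero weight coincide, as when there is only one;*

*(b) the $f_i$ are quadratic, in which case $E_{f_i}=\frac12D_i$;*

*(c) $f_i(x)=\sum_jq_{ij}g_j(x_j)$, with $q_{ij}>0$, and $S$ is a product of intervals.*

**Proof.** By (3.3), the $i$th inner product in (3.2) does not decrease when $c$ is replaced by $y_i$. With (3.4), this gives the upper bounds. Taking $c=y_1=\dots=y_I=y$ gives

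$$R_\lambda(z,x)\geq\sum_i\lambda_i\langle\nabla f_i(y)-\nabla f_i(x),z-y\rangle\qquad(y\in S). \tag{3.6}$$

The choice $y=x$ shows that $R_\lambda\geq0$. In each of the three cases one maximizing sequence serves all the terms of (3.6). This is immediate in (a). In (b) the maximizer is $(x+z)/2$. In (c) we maximize one coordinate at a time. □

The next lemma limits how much can be gained.

**Lemma 3.1.** *If $R_\lambda\leq D_h$ on $S\times S$, then $\sum_i\lambda_iD_i\leq2D_h$ on $S\times S$.*

**Proof.** Let $\phi$ and $\psi$ be the restrictions of $\sum_i\lambda_if_i$ and $h$ to an open segment in $S$, affinely parametrized. Apply (3.6) with $x,y,z$ at the parameters $s,s+t,s+2t$, where $t>0$. We obtain

$$t[\phi'(s+t)-\phi'(s)]\leq\int_0^{2t}[\psi'(s+r)-\psi'(s)]\,dr .$$

Integrate over $s$ in a compact subinterval $[a,b]$. Since $\psi'$ is continuous,

$$\int_a^b[\psi'(s+r)-\psi'(s)]\,ds=r[\psi'(b)-\psi'(a)]+o(r),$$

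and likewise for $\phi$. Dividing by $t^2$ and letting $t\to0$ gives $\phi'(b)-\phi'(a)\leq2[\psi'(b)-\psi'(a)]$. Thus $2h-\sum_i\lambda_if_i$ is convex on $S$, which is the assertion. □

## 4. Extending the multidistance convergence theorem

Let $\{x^k\}$ be generated by algorithm 2.1, and put

$$\Delta_i(u,x)=D_i(u,x)-D_i(u,T_ix),$$

$$s_k=D_h(x^{k+1},x^k)-\sum_i\lambda_{ik}D_i(x^{k+1},x^k),\qquad e_k=\max\{0,-s_k\}.$$

Thus $e_k$ measures the failure of domination at step $k$. From (2.1) and (2.2), for every $u\in\overline S$,

$$D_h(u,x^k)-D_h(u,x^{k+1})=D_h(x^{k+1},x^k)-\sum_i\lambda_{ik}\langle\nabla f_i(T_ix^k)-\nabla f_i(x^k),x^{k+1}-u\rangle. \tag{4.1}$$

The $i$th inner product equals $\Delta_i(x^{k+1},x^k)-\Delta_i(u,x^k)$. Hence

$$D_h(u,x^k)-D_h(u,x^{k+1})=s_k+\sum_i\lambda_{ik}[\Delta_i(u,x^k)+D_i(x^{k+1},T_ix^k)], \tag{4.2}$$

which is Byrne's identity [10, (8.4)].

### 4.1. Summable failure of domination

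We say that $\overline S$ is *locally conical* if, for each $w\in\overline S$, we have $2u-w\in\overline S$ for all $u\in\overline S$ sufficiently near $w$. Every polyhedron has this property. By lemma A.1, $\overline S$ also has it whenever $h$ and all the $f_i$ are essentially smooth.

**Proposition 4.1.** *Suppose that $\sum_ke_k<\infty$ and that one of the following holds:*

*(a) there is $\epsilon>0$ such that every nonzero weight is at least $\epsilon$;*

*(b) $\overline S$ is locally conical, and there is $K>0$ such that $D_i\leq KD_h$ on $S\times S$ for every $i$ that ever has a nonzero weight.*

*Then $\{x^k\}$ converges to a point $w\in\overline S$, and $w\in F_i$ whenever $\sum_k\lambda_{ik}=\infty$.*

The plan of the proof, trapping the sequence near a cluster point, is that of Aharoni and Censor [1]. The additional difficulty is that $D_i(w,T_ix^k)$ can be unbounded when $T_ix^k$ approaches the boundary.

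**Proof.** Fix $c\in F$ and let

$$g_k=\max\{0,s_k\}+\sum_i\lambda_{ik}[\Delta_i(c,x^k)+D_i(x^{k+1},T_ix^k)].$$

All terms here are non-negative, and (4.2) gives $D_h(c,x^{k+1})=D_h(c,x^k)-g_k+e_k$. Therefore $\sum_kg_k<\infty$ and $\{D_h(c,x^k)\}$ is bounded. By (B2), $\{x^k\}$ is bounded. Let $w$ be a cluster point and let $O=\{i\mid w\notin F_i\}$.

From definition 2.1(ii) and (P1) we have, for sequences in $S$,

$$v^n\to v\ \text{ and }\ \Delta_i(c,v^n)\to0\quad\Longrightarrow\quad T_iv^n\to v\ \text{ and }\ v\in F_i. \tag{4.3}$$

Consequently there are $\eta>0$ and a ball $U$ centred at $w$ such that $\Delta_i(c,x)\geq\eta$ for all $x\in U\cap S$ and $i\in O$. It follows that

$$\eta\sum_{i\in O}\lambda_{ik}\leq g_k\qquad\text{whenever }x^k\in U. \tag{4.4}$$

Now put $u=w$ in (4.2). Since $\Delta_i(w,x^k)\geq0$ for $i\notin O$, we obtain

$$D_h(w,x^{k+1})\leq D_h(w,x^k)+e_k+\sum_{i\in O}\lambda_{ik}D_i(w,T_ix^k). \tag{4.5}$$

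Let $M=2+1/\eta$. We claim that, after shrinking $U$ if necessary, there is $k_0$ such that

$$D_h(w,x^{k+1})\leq D_h(w,x^k)+e_k+Mg_k\qquad\text{whenever }k\geq k_0,\ x^k\in U. \tag{4.6}$$

In case (a), (4.4) shows that the sum in (4.5) vanishes when $x^k\in U$ and $g_k<\epsilon\eta$. This proves the claim in that case.

In case (b) we first show that $x^{k+1}-x^k\to0$. Otherwise there is a subsequence along which $x^k\to v$ while $\|x^{k+1}-x^k\|$ stays away from zero. Passing to a further subsequence, we are in one of two situations.

- We have $\sum_i\lambda_{ik}\leq1/(2K)$ throughout. Then $D_h(x^{k+1},x^k)\leq2s_k\leq2g_k\to0$.
- One fixed index has $\lambda_{ik}\geq1/(2KI)$ throughout. Then $\Delta_i(c,x^k)\to0$ and $D_i(x^{k+1},T_ix^k)\to0$. By (4.3), $T_ix^k\to v$.

In either situation (P1) gives $x^{k+1}\to v$, a contradiction.

We can therefore choose $U$ and $k_0$ so that, when $k\geq k_0$ and $x^k\in U$, the point $v=2x^{k+1}-w$ lies in $\overline S$ and

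$$f_i(w)+f_i(v)-2f_i(x^{k+1})\leq1,\qquad i=1,\dots,I.$$

Here we use the continuity of the $f_i$ on $\overline S$. For every $y\in S_i$ the left side equals $D_i(w,y)+D_i(v,y)-2D_i(x^{k+1},y)$. Hence

$$D_i(w,T_ix^k)\leq2D_i(x^{k+1},T_ix^k)+1.$$

By (4.4) and the definition of $g_k$, the sum in (4.5) is at most $Mg_k$. This proves (4.6).

By (P2), for all sufficiently small $r>0$, the inequality $D_h(w,x)\leq r$ implies $x\in U$. Fix such an $r$. By (B3) there is $l\geq k_0$ with

$$D_h(w,x^l)+\sum_{k\geq l}(e_k+Mg_k)\leq r.$$

Induction using (4.6) gives $D_h(w,x^k)\leq r$ for all $k\geq l$. Since $r$ can be arbitrarily small, $D_h(w,x^k)\to0$, and so $x^k\to w$. Finally, (4.4) now holds for all large $k$, so that $\sum_k\lambda_{ik}<\infty$ for each $i\in O$. □

### 4.2. The convergence theorem

Write $\lambda^k=(\lambda_{1k},\dots,\lambda_{Ik})$. The weights need not sum to one.

**Theorem 4.1.** *Let $F\neq\emptyset$ and let $\{x^k\}\subseteq S$ be generated by algorithm 2.1. Assume that $\overline S$ is locally conical, or that the nonzero weights are bounded away from zero. Assume also that there is $\theta\in(0,1)$ such that, for each $k$, at least one of the following holds:*

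*(D) $\sum_i\lambda_{ik}D_i\leq D_h$ on $S\times S$;*

*(R) $R_{\lambda^k}\leq\theta D_h$ on $S\times S$, and each $T_i$ with $\lambda_{ik}>0$ is firm.*

*Then $\{x^k\}$ converges, and its limit lies in $F_i$ for every $i$ with $\sum_k\lambda_{ik}=\infty$. If all these sums diverge, the limit is a member of $F$.*

**Proof.** Fix $c\in F$. At a step satisfying (D) we have $e_k=0$, and (4.2) shows that $D_h(c,x^{k+1})\leq D_h(c,x^k)$.

At a step satisfying (R), let $y_i=T_ix^k$ if $\lambda_{ik}>0$, and $y_i=x^k$ otherwise. By firmness these points satisfy (3.3) with $x=x^k$. Hence (4.1) gives

$$D_h(c,x^k)-D_h(c,x^{k+1})\geq D_h(x^{k+1},x^k)-R_{\lambda^k}(x^{k+1},x^k). \tag{4.7}$$

The right side is at least $(1-\theta)D_h(x^{k+1},x^k)$, and $e_k\leq D_h(x^{k+1},x^k)$ by lemma 3.1.

Thus, at every step,

$$(1-\theta)e_k\leq D_h(c,x^k)-D_h(c,x^{k+1}), \tag{4.8}$$

so $\sum_ke_k<\infty$. At every step we also have $\lambda_{ik}D_i\leq2D_h$. Choosing one nonzero weight for each index that has one, we obtain the constant $K$ of proposition 4.1(b). That proposition completes the proof. □

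Theorem 2.1 is a special case. By (3.5), the inequality in (R) follows from the more explicit inequality

$$\sum_i\lambda_{ik}E_{f_i}\leq\theta D_h. \tag{4.9}$$

Divergence of the sums cannot be omitted. Orthogonal projection onto one hyperplane, relaxed with summable weights in $(0,1)$, leaves a positive fraction of the initial distance.

**Corollary 4.1.** *Let all zones be $\mathbb R^J$, let $h(x)=\frac12\|x\|^2$, and let $\nabla f_i$ be Lipschitz with constant $L_i$. Let $T_i=P^{f_i}_{C_i}$, where the closed convex sets $C_i$ have a common point. If $\sup_k\sum_i\lambda_{ik}L_i<2$ and $\sum_k\lambda_{ik}=\infty$ for each $i$, then $\{x^k\}$ converges to a point of $\bigcap_iC_i$.*

**Proof.** Let $m=\nabla f_i(y)-\nabla f_i(x)$. The Baillon–Haddad theorem [2] gives $\langle m,y-x\rangle\geq\|m\|^2/L_i$. Therefore

$$\langle m,z-y\rangle\leq\|m\|\,\|z-x\|-\|m\|^2/L_i\leq\tfrac14L_i\|z-x\|^2.$$

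Hence $E_{f_i}\leq\frac12L_iD_h$, and (4.9) holds. □

For sequential steps, and the least constants $L_i$, condition (D) reads $\lambda_{ik}L_i\leq1$. The corollary doubles this range without requiring the $f_i$ to be quadratic.

## 5. The necessity of the condition

In this section we make the following assumption.

**(L)** *We have $J\geq2$ and $\nabla h(S_h)=\mathbb R^J$, and each $f_i$ is essentially smooth, with $S_i\supseteq S_h$.*

Then $S=S_h$ and every step is defined. Fix non-negative weights $\lambda\neq0$. We consider problems with finitely many blocks, the $n$th consisting of closed convex sets $C_{1n},\dots,C_{In}$, and the iteration

$$\nabla h(x^{k+1})=\nabla h(x^k)+\sum_{i=1}^I\lambda_i[\nabla f_i(P^{f_i}_{C_{in}}(x^k))-\nabla f_i(x^k)],\qquad n=n(k). \tag{5.1}$$

This is algorithm 2.1 with one operator for each pair $(i,n)$. Each of its steps has reduced distance $R_\lambda$.

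**Theorem 5.1.** *Assume (L), and suppose that $R_\lambda(z,x)>D_h(z,x)$ for some $z,x\in S$. Then there are $N$ and sets $C_{in}$, $n=0,\dots,N$, each a closed half-space or all of $\mathbb R^J$, with a common interior point in $S$, such that the sequence (5.1), with $x^0=x$ and $n(k)=k\ (\mathrm{mod}\ N+1)$, is periodic and not constant.*

**Proof.** The first block will increase the distance from a solution. The remaining blocks will return to $x$ in small steps.

Choose $c$ and $y_i$ satisfying (3.3) such that, with $m_i=\nabla f_i(y_i)-\nabla f_i(x)$,

$$\sum_i\lambda_i\langle m_i,z-c\rangle>D_h(z,x). \tag{5.2}$$

We may assume that (3.3) is strict whenever $m_i\neq0$. Indeed, by (P3), for small $s>0$ there is $y_i'\in S_i$ with $\nabla f_i(y_i')=\nabla f_i(y_i)-sm_i$. Strict convexity gives $\langle m_i,y_i-y_i'\rangle>0$. Replacing $y_i$ by $y_i'$ multiplies $m_i$ by $1-s$, makes (3.3) strict, and preserves (5.2) if $s$ is small. After moving $c$ slightly, we may also assume that $c\in S$.

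Let $C_{i0}=\{u\mid\langle m_i,u-y_i\rangle\geq0\}$. Each of these sets has $c$ in its interior, and $P^{f_i}_{C_{i0}}(x)=y_i$ by (2.1). Some $m_i$ is nonzero, and for this index $x\notin C_{i0}$. Thus $x\neq c$.

Let $h^*$ be the convex conjugate of $h$ and put

$$\Phi(\xi)=h^*(\xi)-\langle\xi,c\rangle+h(c).$$

By (P4), $\Phi$ is convex and continuously differentiable on $\mathbb R^J$, with

$$\Phi(\nabla h(u))=D_h(c,u),\qquad\nabla\Phi(\nabla h(u))=u-c\qquad(u\in S).$$

It vanishes at $\gamma=\nabla h(c)$ and is positive elsewhere. Let $\xi^0=\nabla h(x)$ and $\xi^1=\xi^0+\sum_i\lambda_im_i$. We have

$$h^*(\xi^1)\geq\langle\xi^1,z\rangle-h(z),\qquad h^*(\xi^0)=\langle\xi^0,z\rangle-h(z)+D_h(z,x).$$

So (5.2) gives $\mu:=\Phi(\xi^1)-\Phi(\xi^0)>0$. Also $\Phi(\xi^0)>0$.

Since $J\geq2$, there is a smooth path $v(t)$, $0\leq t\leq1$, of unit vectors from the direction of $\xi^1-\gamma$ to that of $\xi^0-\gamma$. Along every open ray from $\gamma$, the function $\Phi$ has positive derivative and increases from zero to infinity. Hence there is a unique $r(t)>0$ for which $\xi(t)=\gamma+r(t)v(t)$ satisfies

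$$\Phi(\xi(t))=\Phi(\xi^1)-\mu t.$$

By the implicit function theorem, $\xi(t)$ is continuously differentiable. It runs from $\xi^1$ to $\xi^0$. Let $L$ be a Lipschitz constant for it.

For $n=1,\dots,N+1$ put $\xi^n=\xi((n-1)/N)$ and $x^n=(\nabla h)^{-1}(\xi^n)$, so that $x^{N+1}=x$. For $1\leq n\leq N$ put $d^n=\xi^{n+1}-\xi^n$. Then $\|d^n\|\leq L/N$, and convexity of $\Phi$ gives

$$\langle d^n,c-x^n\rangle\geq\Phi(\xi^n)-\Phi(\xi^{n+1})=\mu/N .$$

Fix $i$ with $\lambda_i>0$. The $x^n$ lie in a compact subset of $S_i$ that does not depend on $N$. By (P3), for large $N$ there are $p^n\in S_i$ with

$$\nabla f_i(p^n)=\nabla f_i(x^n)+d^n/\lambda_i,$$

and $\max_n\|p^n-x^n\|\to0$ as $N\to\infty$. For large $N$, therefore,

$$\langle d^n,c-p^n\rangle\geq(\mu-L\|p^n-x^n\|)/N>0,\qquad n=1,\dots,N.$$

Let $C_{in}=\{u\mid\langle d^n,u-p^n\rangle\geq0\}$, and let the other sets of block $n$ be $\mathbb R^J$. All have $c$ in their interior. Since $P^{f_i}_{C_{in}}(x^n)=p^n$, block $n$ takes $x^n$ to $x^{n+1}$. Thus the sequence returns to $x$ after $N+1$ steps, while $x^1\neq x$. □

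Combining theorems 4.1 and 5.1, we obtain the exact relaxation threshold.

**Corollary 5.1.** *Assume (L) and let*

$$\omega=\sup\{t\geq0\mid tR_\lambda\leq D_h\text{ on }S\times S\}.$$

*Use the weights $t\lambda$ in (5.1). If $0<t<\omega$, the sequence converges to a solution for every starting point, every problem with zone consistent projections and a solution in $\overline S$, and every order in which each block recurs infinitely often. If $t>\omega$, it cycles for some such problem, with the blocks taken cyclically.*

If $\omega_0$ is the largest $t$ allowed by (D), then $\omega_0\leq\omega\leq2\omega_0$, by (3.5) and lemma 3.1.

**Remark.** Firmness cannot be dropped from (R). Assume (L), let $I=1$, and suppose only that $\lambda_1D_1(z,x)>D_h(z,x)$ for some $z,x\in S$. The affine function $\delta(u)=D_1(u,x)-D_1(u,z)$ is negative at $x$ and positive at $z$. Choose $c$ between them with $\delta(c)$ positive and small. Define $Tx=z$, and $Tu=c$ for $u\neq x$. Then $T$ is a Bregman paracontraction with $\hat F(T)=\{c\}$. With $m_1=\nabla f_1(z)-\nabla f_1(x)$ we have $\langle m_1,z-c\rangle=D_1(z,x)-\delta(c)$, so (5.2) holds. Using $T$ in place of block $0$, the same proof produces a cycle.

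## 6. Over-relaxing Bregman's SGP method

Let $J\geq2$ and let $h$ be a Bregman function with zone $S$ and $\nabla h(S)=\mathbb R^J$. By (P4), assumption (L) holds with $f_i=h$. The relaxed SGP step is

$$\nabla h(x^{k+1})=(1-t)\nabla h(x^k)+t\nabla h(P^h_{C_i}(x^k)).$$

By corollary 5.1 and proposition 3.1, its threshold is

$$\omega(h)=\inf_{z\neq x}D_h(z,x)/E_h(z,x).$$

We compare this with the symmetry coefficient of [3],

$$\sigma(h)=\inf_{z\neq x}D_h(z,x)/D_h(x,z).$$

Both infima are over points of $S$.

**Theorem 6.1.** *For such $h$ we have*

$$1+\sigma(h)^2\leq\omega(h)\leq2,\qquad\sigma(h)\geq(1-\omega(h)^{-1/2})^2.$$

*In particular, $\omega(h)>1$ if and only if $\sigma(h)>0$. Moreover, $\omega(h)=2$ if and only if $h$ is quadratic, and $\omega(h)=1$ whenever $S\neq\mathbb R^J$.*

**Proof.** The bounds $1\leq\omega(h)\leq2$ follow from (3.5) and lemma 3.1. Let $g=h^*$, and write $\pi=\nabla h(y)$ and $\pi-v=\nabla h(x)$. For $\beta>0$,

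$$\sup_{z\in S}[(1+\beta)\langle v,z-y\rangle-D_h(z,x)]=g(\pi+\beta v)-g(\pi-v)-(1+\beta)\langle v,\nabla g(\pi)\rangle.$$

Hence $\omega(h)\geq1+\beta$ if and only if

$$D_g(\pi+\beta v,\pi)\leq D_g(\pi-v,\pi)\qquad\text{for all }\pi,v\in\mathbb R^J. \tag{6.1}$$

Since $D_g(\nabla h(x),\nabla h(y))=D_h(y,x)$, the functions $g$ and $h$ have the same symmetry coefficient $\sigma$. For arbitrary $\pi$ and $v\neq0$ let $\phi(s)=D_g(\pi+sv,\pi)$.

Suppose that $\sigma>0$, and choose $s>0$ with $\phi(s)=\phi(-1)=:G$. Applying the symmetry inequality to the pairs $\{-1,0\}$, $\{-1,s\}$ and $\{0,s\}$, in that order, gives

$$(1+\sigma)G\geq\sigma|\phi'(-1)|\geq\sigma^2\phi'(s)\geq\sigma^2(1+\sigma)G/s.$$

Thus $s\geq\sigma^2$, and (6.1) holds with $\beta=\sigma^2$.

Next suppose that $q=\sqrt{\omega(h)}>1$. Applying (6.1) with $\beta=q^2-1$, base point $\pi+v/q$ and direction $v/q$ gives $\phi(q)\leq q\phi'(1/q)$. By convexity,

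$$(q-1)\phi'(1)\leq\phi(q),\qquad(1-1/q)\phi'(1/q)\leq\phi(1).$$

Therefore $D_g(\pi,\pi+v)\leq\phi'(1)\leq(1-1/q)^{-2}D_g(\pi+v,\pi)$, which is the lower bound for $\sigma$.

If $\omega(h)=2$, then (6.1), applied to $v$ and $-v$, gives

$$g(\pi+v)-g(\pi-v)=2\langle v,\nabla g(\pi)\rangle.$$

Differentiating in $v$, we find that $\nabla g(\pi+v)+\nabla g(\pi-v)=2\nabla g(\pi)$. So the continuous map $\nabla g$ is affine and $h$ is quadratic. The converse is proposition 3.1(b).

Finally, let $z$ approach a boundary point of $S$, with $x\in S$ fixed. Then $D_h(z,x)$ stays bounded, while $\|\nabla h(z)\|\to\infty$. The convex function $D_g(\cdot,\nabla h(x))$ has a unique minimizer and is therefore coercive. So $D_h(x,z)\to\infty$ and $\sigma=0$. □

**Example.** Let $h(x)=\frac34\sum_j|x_j|^{4/3}$, so that $g(\xi)=\frac14\sum_j\xi_j^4$. By separability and homogeneity, (6.1) reduces to

$$6(\beta^2-1)\pi^2+4(\beta^3+1)\pi+\beta^4-1\leq0\qquad\text{for all real }\pi.$$

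For $0<\beta<1$ the discriminant condition is

$$2(1-\beta+\beta^2)^2\leq3(1-\beta)^2(1+\beta^2),$$

that is, $\beta+1/\beta\geq1+\sqrt3$. Hence

$$\omega(h)=\tfrac12\Big(3+\sqrt3-\sqrt{2\sqrt3}\Big)\approx1.435 .$$

At the threshold itself either behaviour can occur. For the entropy, $\omega(h)=1$ and (D) gives convergence. For the Euclidean distance, $t=2$ gives reflections, which can cycle.

## 7. An example: over-relaxing the MART

Let $P$ be a non-negative $I$ by $J$ matrix and $b$ a positive vector, and suppose that $Px=b$ has a non-negative solution. Let $m_i=\max_jP_{ij}$. Starting from a positive $x^0$, and using equation $i=i(k)$ at step $k$, let

$$x_j^{k+1}=x_j^k\,\rho_k^{\,t_kP_{ij}/m_i},\qquad\rho_k=b_i/(Px^k)_i. \tag{7.1}$$

The choice $t_k=1$ is the rescaled MART of [10, section 4.2].

Inequality (4.7) involves the reduced distance only at consecutive iterates. This allows over-relaxation with a simple safeguard. A safeguard based on the decrease of a Lyapunov function was used for Sinkhorn's algorithm by Thibault *et al* [22].

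**Theorem 7.1.** *(a) Let $1<t<2$ and choose $\rho>1$ with $t(\rho^2+2)<6$. Put $t_k=t$ if $\rho_k\leq\rho$, and $t_k=1$ otherwise. If each equation is used infinitely often, then (7.1) converges to the non-negative solution that minimizes the Kullback–Leibler distance $KL(x,x^0)$, and $t_k=t$ for all large $k$.*

*(b) For every $t>1$ there is such a system, with two unknowns and a positive solution, for which the cyclic iteration with $t_k\equiv t$ is unbounded for some positive $x^0$.*

**Proof.** (a) Let $h(x)=\sum_j(x_j\log x_j-x_j)$, so that $D_h=KL$. Let

$$f_i(x)=\sum_jq_{ij}(x_j\log x_j-x_j),$$

where $q_{ij}=P_{ij}/m_i$ if $P_{ij}>0$, and $q_{ij}=1$ otherwise. The $f_i$-projection of $x^k$ onto the $i$th hyperplane multiplies the coordinates with $P_{ij}>0$ by $\rho_k$ and leaves the others fixed. Thus (7.1) is algorithm 2.1 with the single weight $t_k$. Since $q_{ij}\leq1$, we have $D_i\leq D_h$ and $E_{f_i}\leq E_h$.

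We can write $D_h(z,x)=\sum_jx_jD(z_j/x_j)$ and $E_h(z,x)=\sum_jx_jE(z_j/x_j)$, where

$$D(s)=s\log s-s+1,\qquad E(s)=\sup_{y>0}(s-y)\log y .$$

Only values of $y$ between $s$ and $1$ matter in the supremum.

For $s\leq y\leq1$, Young's inequality $D(s)\geq sa-e^a+1$, with $a=2\log y$, gives

$$D(s)-2(s-y)\log y\geq1-y^2+2y\log y\geq0.$$

So $E(s)\leq\frac12D(s)$ for $s\leq1$. For $s\geq1$, the bound $\log y\leq y-1$ gives $E(s)\leq\frac14(s-1)^2$. The standard inequality $3(s-1)^2\leq2(s+2)D(s)$ then gives $E(s)\leq\frac16(s+2)D(s)$.

At a step with $t_k=t$, all ratios $x_j^{k+1}/x_j^k$ are at most $\rho^2$. With $\theta=t(\rho^2+2)/6$ it follows that

$$R_{\lambda^k}(x^{k+1},x^k)\leq\theta D_h(x^{k+1},x^k).$$

Since $t<2$, we also have $e_k\leq D_h(x^{k+1},x^k)$, so (4.7) gives (4.8). The other steps satisfy (D). By proposition 4.1(a), $x^k$ converges to a solution $w$. Hence $\rho_k\to1$, and eventually $t_k=t$.

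The right side of (4.1) is the same for all non-negative solutions $u$. Therefore

$$D_h(u,x^0)-D_h(w,x^0)=D_h(u,x^k)-D_h(w,x^k)\geq-D_h(w,x^k)\to0,$$

which shows that $w$ is the minimizer.

(b) Choose an integer $n$ with $(t-1)(n/2-1)\geq2$. Put $a=1/(4nt)$ and $L=\log(1+1/a)$. List the equations in the order

$$ax_1+x_2=1+a\ \ (n\text{ times}),\quad x_2=1,\quad x_1+ax_2=1+a\ \ (n\text{ times}),\quad x_1=1.$$

They have the solution $(1,1)$. In the coordinates $u_j=\log x_j$, the first equation acts by

$$(u_1,u_2)\mapsto(u_1-tas,\ u_2-ts),\qquad s=\log\frac{ae^{u_1}+e^{u_2}}{1+a},$$

where $u_1-L\leq s\leq\max\{u_1,u_2\}$.

Start with $u_1=M\geq4L$ and $u_2\leq M$. By induction, during the first $n$ steps we have $M/2\leq s\leq M$, both coordinates decrease, and $u_1\geq3M/4$. After these steps $u_2\leq-(n/2-1)M$. The next equation multiplies $u_2$ by $1-t$, giving $u_2\geq2M$ and $u_1\leq M$.

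This is the starting situation, with the coordinates exchanged and $M$ at least doubled. The sequence is therefore unbounded. □

## 8. Summary

We have extended Byrne's convergence theorem for consistent problems in two ways. For projections and other firm paracontractions, domination of the Bregman distances can be replaced by domination, with a margin, of the reduced distance. When the closure of the common zone is locally conical, the weights of each operator need only have a divergent sum.

Under assumption (L) the reduced distance determines the exact relaxation threshold for a block of projections. Beyond it, the method cycles even for linear inequalities with an interior solution. For a single Bregman function with surjective gradient, in dimension at least two, the threshold exceeds one exactly when the distance is symmetric up to a constant factor, and equals two only for quadratics. The rescaled MART admits no constant over-relaxation valid for all consistent systems, but any factor in $(1,2)$ can be used with a safeguard that acts only finitely often.

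## Appendix. Bregman functions and Bregman projections

In this appendix $S$ is any nonempty open convex subset of $\mathbb R^J$. For $f:\overline S\to\mathbb R$, $u\in\overline S$ and $x\in S$, let

$$D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle.$$

As in [10, 16], $f$ is a *Bregman function* with *zone* $S$ if the following hold.

**(B1)** $f$ is continuous and strictly convex on $\overline S$, and continuously differentiable on $S$.

**(B2)** The sublevel sets of $D_f(u,\cdot)$ and of $D_f(\cdot,x)$ are bounded.

**(B3)** If $y^n\in S$ and $y^n\to w$, then $D_f(w,y^n)\to0$.

**(B4)** If $y^n\in S$, $y^n\to w$, $\{u^n\}\subseteq\overline S$ is bounded and $D_f(u^n,y^n)\to0$, then $u^n\to w$.

We set $f=+\infty$ outside $\overline S$. The function is *essentially smooth* if $\|\nabla f(y^n)\|\to\infty$ whenever $y^n$ tends to a boundary point of $S$. It then has no subgradient at boundary points [21, theorem 26.1]. We use four standard consequences of these conditions.

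**(P1)** *Boundedness is unnecessary in (B4).* If $\|u^n-y^n\|\geq\epsilon>0$ along a subsequence, replace $u^n$ by the point of $[y^n,u^n]$ at distance $\epsilon$ from $y^n$. By convexity this does not increase $D_f(u^n,y^n)$, which contradicts (B4).

**(P2)** *If $D_f(w,y^n)\to0$, then $y^n\to w$.* The sequence is bounded by (B2), and (B4) identifies each cluster point.

**(P3)** *The map $\nabla f$ is a homeomorphism of $S$ onto an open set.* It is continuous and injective, so invariance of domain applies.

**(P4)** *If $\nabla f(S)=\mathbb R^J$, then $f^*$ is continuously differentiable on $\mathbb R^J$, $\nabla f^*=(\nabla f)^{-1}$, and $f$ is essentially smooth.* The supremum defining $f^*(\nabla f(u))$ is attained only at $u$, which gives the derivative. By (P3), $(\nabla f)^{-1}$ takes bounded sets into compact subsets of $S$.

For a closed convex set $C$ meeting $\overline S$, the *Bregman projection* $P_C^f(x)$ minimizes $D_f(\cdot,x)$ over $C\cap\overline S$. As in [10], projections are assumed *zone consistent*, that is, to map $S$ into $S$. This is automatic if $f$ is essentially smooth and $C$ meets $S$ [4, theorem 3.12].

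The optimality condition for the projection is (3.1) for all $c\in C\cap\overline S$. With (B3) and (P2), it shows that $\hat F(P_C^f)=C\cap\overline S$. So $P_C^f$ is a firm Bregman paracontraction.

Pauwels [20] proved that a bounded zone of an essentially smooth Bregman function has a polytope as its closure. We need a related local fact, for zones that may be unbounded.

**Lemma A.1.** *If $f$ is an essentially smooth Bregman function with zone $S$, then $\overline S$ is locally conical.*

**Proof.** Suppose that $u^n\in\overline S$, $u^n\to w$ and $2u^n-w\notin\overline S$. By separation there are affine functions $a_n$, non-negative on $\overline S$, with $a_n(2u^n-w)<0$. We normalize them so that $a_n(w)=1$; then $a_n(u^n)<\frac12$.

Let $M_n=\|u^n-w\|^{-1/2}$. Since $f$ has an affine minorant, for large $n$ the function

$$f(y)+a_n(y)+M_n\|y-w\|$$

has a minimizer $y^n$. Comparison with $u^n$ shows that $y^n\to w$, and then that

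$$a_n(y^n)+M_n\|y^n-w\|\leq\tfrac12+o(1).$$

By the subdifferential sum rule and essential smoothness, $y^n\in S$ and $\|\nabla f(y^n)+\nabla a_n\|\leq M_n$. Hence

$$\langle\nabla f(y^n),y^n-w\rangle\geq1-a_n(y^n)-M_n\|y^n-w\|\geq\tfrac12-o(1).$$

Thus $D_f(w,y^n)\geq\frac12-o(1)$, contrary to (B3). □

The property passes to finite intersections. Since the closure of a nonempty finite intersection of zones is the intersection of their closures, this justifies the statement in section 4.1.
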